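\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Convergence Rates for Values, Gradients, and Feedback Controls of the Upwind Scheme for Periodic Hamilton--Jacobi--Bellman Equations in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the explicit upwind scheme with mesh width $h$, under the standard CFL condition, for finite-horizon Hamilton--Jacobi--Bellman equations on a torus of any dimension, with Lipschitz dynamics and a compact control set.
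If the value function is $C^{1,\eta}$ in space, uniformly in time, and the dynamics and running cost have spatial H\"older order $\gamma\in[\eta,1+\eta]$, then the maximum error is $O(h^{\gamma/(1+\gamma-\eta)})$.
For $\eta<\min\{1,\gamma\}$ this improves the order $\eta$ obtained in one dimension by Inoue et al.
The exponent is optimal for every $\gamma$ in dimension at least two, and for the two extreme values of $\gamma$ in dimension one.
Next, suppose instead that the dynamics are $C^1$ and the costs are semiconcave in space, with a common modulus $\omega$.
Then the one-sided difference quotients converge, without extraction of a subsequence, at every point of spatial differentiability of the value function.
Their $L^1$ error is $O(\omega(\sqrt h))$ uniformly in time, which is optimal for power moduli.
The discrete controls converge at each such point where the continuous minimizer is unique.
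They obey the same error bound if the dynamics are Lipschitz in the control and the pointwise minimization has quadratic growth.
\end{abstract}

\section{Introduction}

The upwind scheme for a Hamilton--Jacobi--Bellman (HJB) equation produces an approximate value function and, through a minimization at each node, an approximate feedback control.
The control depends on differences of neighboring values divided by the mesh width $h$.
Even a first-order error bound for the values therefore does not by itself imply that the controls converge.
Inoue, Hamamuki, Ito, Kashiwabara, Saito, and Yoshida~\cite{Inoue} treated both outputs on a one-dimensional torus.
They proved the error bound $O(h^\eta)$ for classical solutions with $\eta$-H\"older first derivatives.
For $C^2$ data and a strengthened Courant--Friedrichs--Lewy (CFL) condition, they also proved $L^1$ convergence of the difference quotients and, given unique continuous minimizers, almost-everywhere convergence of the controls along a subsequence.
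These last two results have no rate, and their extension to higher dimensions was left open.
We sharpen the value estimate and settle the question of higher dimensions.

The first result is a rate for the value function.
Monotone, stable, and consistent schemes converge~\cite{BS}, with order $1/2$ for Lipschitz data~\cite{CL}; see~\cite{DJ} for rates depending on the regularity of the solution.
Order one in $L^1$ is known for certain schemes that preserve semiconcavity~\cite{LT,BC}, and the vanishing viscosity rate is linear up to a logarithm for uniformly convex Hamiltonians~\cite{CD}.
For linear transport with constant coefficients, the order $(1+\eta)/2$ for $C^{1,\eta}$ data is classical~\cite{BTW}.
We allow nonsmooth, degenerate, space-dependent Hamiltonians.
For a value function that is $C^{1,\eta}$ in space, and dynamics and running cost of H\"older order $\gamma\in[\eta,1+\eta]$, we obtain the order $\gamma/(1+\gamma-\eta)$ in the maximum norm.
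This is $1/(2-\eta)$ for Lipschitz data and $(1+\eta)/2$ for $C^{1,\eta}$ data.
Both exceed $\max\{\eta,1/2\}$ when $0<\eta<1$.
The exponent is optimal throughout the range of $\gamma$ in dimension $d\ge2$, and at its endpoints when $d=1$.

The second result covers the difference quotients and the controls.
Apart from~\cite{Inoue}, the closest works are those of Dupuis and Szpiro~\cite{DS} and Soga~\cite{Soga}.
The former proves feedback convergence in regions of strong regularity, for control-affine problems with quadratic control cost.
The latter uses controlled random walks to prove convergence of derivatives for a multidimensional Lax--Friedrichs-type scheme with a smooth, strictly convex, superlinear Hamiltonian.
For $d=1$ and Hamiltonians independent of $x$, the slopes solve a monotone scheme for a conservation law, for which the $L^1$ order $1/2$ goes back to Kuznetsov~\cite{Kuz}.
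We assume $C^1$ dynamics and semiconcave costs with a modulus $\omega$, and no convexity in the control.
We bound the error of the difference quotients at a point by the deviation of the exact value function from an affine function near that point, on the scale $\sqrt h$.
In every dimension, this gives convergence at every point of spatial differentiability and the $L^1$ rate $\omega(\sqrt h)$.
The controls inherit the convergence where the continuous minimizer is unique.
They inherit the rate under quadratic growth and Lipschitz dependence of the dynamics on the control.
The proof avoids discrete semiconcavity, which can fail under these assumptions when $d=2$.

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves the error bounds.
Section~\ref{sec:examples} gives lower bounds and counterexamples, and Section~\ref{sec:conclusion} records what remains open.

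\medskip\noindent\textbf{Notation.}
The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $e_1,\dots,e_d$ is the standard basis.
Matrices carry the operator norm.
We put $r^+=\max\{r,0\}$ and $r^-=\min\{r,0\}$, componentwise for vectors.
Functions on $\Omega=\R^d/(2\Z)^d$ are treated as periodic functions on $\R^d$.
The space $\Lambda^s$ is $C^{0,s}(\Omega)$ for $0<s\le1$ and $C^{1,s-1}(\Omega)$ for $1<s\le2$.
Constants $C$, including those implicit in $O(\cdot)$, depend only on $d$, $T$, $\|g\|_\infty$, and the exponents, bounds, and moduli in the hypotheses in force.

\section{Problem Formulation and Numerical Scheme}\label{sec:setting}

\subsection{HJB Equation}

\begin{assumption}[Basic conditions]\label{as:basic}
The set $E\subset\R^m$ is compact and nonempty.
The maps $f:\Omega\times E\to\R^d$, $g:\Omega\times E\to\R$, and $v_T:\Omega\to\R$ are continuous.
For some $F_0,L_f>0$,
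\[
|f(x,a)|_1\le F_0,\qquad |f(x,a)-f(y,a)|\le L_f|x-y|
\qquad(x,y\in\R^d,\ a\in E).
\]
\end{assumption}

For a measurable control $a:[t,T]\to E$, let $Y$ solve $Y'(s)=f(Y(s),a(s))$ with $Y(t)=x$.
The cost and the value function are
\[
J(a;x,t)=\int_t^Tg(Y(s),a(s))\,\rmd s+v_T(Y(T)),\qquad v(x,t)=\inf_aJ(a;x,t).
\]
We use the dynamic programming principle~\cite[Chapter~I]{FS}:
\begin{equation}\label{eq:dpp}
v(x,t)=\inf_a\Big\{\int_t^rg(Y(s),a(s))\,\rmd s+v(Y(r),r)\Big\},\qquad t\le r\le T.
\end{equation}
The function $v$ is the periodic viscosity solution of
\[
\partial_tv+\min_{a\in E}\{f(x,a)\cdot\nabla v+g(x,a)\}=0,\qquad v(\cdot,T)=v_T,
\]
where $\nabla$ always acts on the space variable~\cite[Chapter~II]{FS}.

\subsection{Upwind Finite-Difference Scheme}

For positive integers $N_x$ and $N$, set $h=2/N_x$, $\tau=T/N$, $\alpha=\tau/h$, and $t_j=j\tau$.
For a function $U$ on $h\Z^d$, the vectors $D^\pm U(x)$ have components $\pm(U(x\pm he_l)-U(x))/h$.
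The scheme starts from $V_N=v_T$ and reads
\begin{equation}\label{eq:scheme}
V_{j-1}(x)=V_j(x)+\tau\min_{a\in E}\big\{f^+(x,a)\cdot D^+V_j(x)+f^-(x,a)\cdot D^-V_j(x)+g(x,a)\big\}.
\end{equation}
For $0\le j\le N$, let $A_j^*(x)$ be any minimizer of the expression in braces.
When $d=1$, this is the scheme of~\cite{Inoue}, up to a translation of the grid.
We call a mesh \emph{admissible} if
\begin{equation}\label{eq:cfl}
\alpha F_0\le1,\qquad h\le1,\qquad \tau L_f\le1/2.
\end{equation}
The first inequality is the usual CFL condition.
It gives $\tau\le Ch$, so the other two hold once $h$ is small.

The piecewise constant functions $V_h$, $D^\pm V_h$, and $A_h^*$ take at $(x,t)$ the values $V_j(x_h)$, $D^\pm V_j(x_h)$, and $A_j^*(x_h)$.
Here $x_h$ is the node with $x\in x_h+[-h/2,h/2)^d$, and $j=\lfloor t/\tau\rfloor$.

We use the standard Markov chain interpretation of the scheme~\cite{KD}.
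Let $\mu_{x,a}$ give mass $\alpha f_l^+(x,a)$ to $he_l$, mass $-\alpha f_l^-(x,a)$ to $-he_l$, and mass $1-\alpha|f(x,a)|_1$ to $0$.
By \eqref{eq:cfl} it is a probability measure, and \eqref{eq:scheme} becomes
\begin{equation}\label{eq:onestep}
V_n(x)=\min_{a\in E}\Big\{\tau g(x,a)+\int V_{n+1}(x+z)\,\mu_{x,a}(\rmd z)\Big\}.
\end{equation}
A \emph{controlled chain} from $(x,j)$ is a sequence $(X_n,A_n)_{n\ge j}$ in $h\Z^d\times E$, adapted to a filtration $(\calF_n)$, such that $X_j=x$ and $X_{n+1}-X_n$ has conditional law $\mu_{X_n,A_n}$ given $\calF_n$.
Iteration of \eqref{eq:onestep} gives
\begin{equation}\label{eq:rep}
V_j(x)\le\EE\,\Gamma,\qquad \Gamma=\sum_{n=j}^{N-1}\tau g(X_n,A_n)+v_T(X_N),
\end{equation}
with equality for the \emph{optimal chain}, defined by $A_n=A^*_{n+1}(X_n)$.
The fluctuations $\nu_n=X_{n+1}-X_n-\tau f(X_n,A_n)$ satisfy
\begin{equation}\label{eq:noise}
\EE[\nu_n\mid\calF_n]=0,\qquad \EE[|\nu_n|^2\mid\calF_n]\le F_0h\tau,\qquad |\nu_n|\le2h.
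\end{equation}

\section{Convergence Results}\label{sec:results}

Throughout, the dimension $d\ge1$ is arbitrary and all meshes are admissible.
We begin with the value function.

\begin{theorem}\label{thm:value}
Let Assumption~\ref{as:basic} hold, and let $0<\eta\le1$ and $\eta\le\gamma\le1+\eta$.
Suppose that $v(\cdot,t)$ is bounded in $\Lambda^{1+\eta}$ uniformly in $t\in[0,T]$, and that $f(\cdot,a)$ and $g(\cdot,a)$ are bounded in $\Lambda^\gamma$ uniformly in $a\in E$.
Then
\begin{equation}\label{eq:value}
\max_{x\in h\Z^d,\ 0\le j\le N}|V_j(x)-v(x,t_j)|\le Ch^\theta,\qquad \theta=\frac{\gamma}{1+\gamma-\eta}.
\end{equation}
\end{theorem}

\begin{remark}
The gain over the exponent of \cite[Theorem~1]{Inoue} is $\theta-\eta=(\gamma-\eta)(1-\eta)/(1+\gamma-\eta)$.
That theorem needs only continuity of $g$.
An additional hypothesis on the data is unavoidable for any gain: by Example~\ref{ex:low}, the order $\eta<1$ cannot be improved even for $g\in\Lambda^\eta$.
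For $\gamma\le1$, our hypothesis on $f$ already follows from Assumption~\ref{as:basic}.
\end{remark}

We now drop the smoothness hypothesis on $v$.
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized so that $\omega(r)\ge r$ on $[0,1]$.
A function $\phi$ on $\Omega$ is \emph{$\omega$-semiconcave} if at every $x$ it has a \emph{supergradient}, that is, a vector $q$ with
\begin{equation}\label{eq:sc}
\phi(x+y)\le\phi(x)+q\cdot y+|y|\omega(|y|)\qquad(y\in\R^d).
\end{equation}
Taking $y=\pm2e_l$ shows that $|q_l|\le\omega(2)$.
Hence $\phi$ is Lipschitz, with a constant depending only on $d$ and $\omega$.

\begin{assumption}[Spatial regularity]\label{as:reg}
There is a modulus $\omega$ such that $v_T$ and all $g(\cdot,a)$ are $\omega$-semiconcave, and all $f(\cdot,a)$ are of class $C^1$ with $|D_xf(x,a)-D_xf(y,a)|\le\omega(|x-y|)$.
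\end{assumption}

This holds for some $\omega$ whenever $D_xf$, $\nabla g$, and $\nabla v_T$ exist and are continuous in all variables.
It holds with a linear modulus for the $C^2$ data of~\cite{Inoue}.
It also holds for the sparse-control example of that paper, whose terminal cost has a kink.

Let $S$ be the set of $(x,t)\in\Omega\times[0,T]$ such that $v(\cdot,t)$ is differentiable at $x$.
Under Assumptions~\ref{as:basic} and~\ref{as:reg}, $v$ is Lipschitz (Lemma~\ref{lem:reg}), so every time slice of $S$ has full measure.
On $S$ put
\[
\calD_h=|D^+V_h-\nabla v|+|D^-V_h-\nabla v|.
\]
From now on $\rho=\sqrt h$.
For $p\in\R^d$ define
\begin{equation}\label{eq:K}
K_h(x,t,p)=\omega(\rho)+\sup_{y\in\R^d}\frac{|v(x+y,t)-v(x,t)-p\cdot y|}{\rho\,(1+|y|/\rho)^3}.
\end{equation}
This quantity involves only the exact value function at the single time $t$.

\begin{proposition}[Pointwise estimate]\label{prop:point}
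Under Assumptions~\ref{as:basic} and~\ref{as:reg}, for all $(x,t)\in\Omega\times[0,T]$ and $p\in\R^d$,
\[
|D^+V_h(x,t)-p|+|D^-V_h(x,t)-p|\le CK_h(x,t,p).
\]
\end{proposition}

\begin{theorem}\label{thm:grad}
Under Assumptions~\ref{as:basic} and~\ref{as:reg}, we have $|D^\pm V_h|\le C$, and the following statements hold.
\begin{enumerate}
\item[(i)] At every $(x,t)\in S$, $\calD_h(x,t)\to0$ as $h\to0$.
\item[(ii)] For every $t\in[0,T]$, $\|\calD_h(\cdot,t)\|_{L^1(\Omega)}\le C\omega(\sqrt h)$.
\item[(iii)] Let $\omega(r)=Mr^\eta$ with $0<\eta\le1$.
If $(x,t)\in S$ satisfies
\[
|v(x+y,t)-v(x,t)-\nabla v(x,t)\cdot y|\le M'|y|^{1+\eta}\qquad(y\in\R^d),
\]
then $\calD_h(x,t)\le C(1+M')h^{\eta/2}$.
For $\eta=1$, a finite $M'=M'(x,t)$ exists for every $t$ and almost every $x$.
\end{enumerate}
\end{theorem}

The next assumption is needed only to obtain a rate for the controls.

\begin{assumption}[Quadratic growth]\label{as:growth}
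The map $f(x,\cdot)$ is Lipschitz uniformly in $x$.
There is $c_0>0$ such that, for each $(x,p)$, the function $\Phi(a)=f(x,a)\cdot p+g(x,a)$ has a minimizer $a^*=a^*(x,p)$ with $\Phi(a)\ge\Phi(a^*)+c_0|a-a^*|^2$ on $E$.
\end{assumption}

For instance, it holds if $E$ is convex, $f$ is affine in $a$ with bounded coefficients, and $g$ is strongly convex in $a$ uniformly in $x$.
This includes \cite[Example~1]{Inoue}.

\begin{theorem}\label{thm:control}
Let Assumptions~\ref{as:basic} and~\ref{as:reg} hold, and select the discrete minimizers arbitrarily.
\begin{enumerate}
\item[(i)] For every $(x,t)\in S$, each limit point of $A_h^*(x,t)$ as $h\to0$ minimizes $a\mapsto f(x,a)\cdot\nabla v(x,t)+g(x,a)$ over $E$.
If this minimizer is unique, $A_h^*(x,t)$ converges to it.
\item[(ii)] If Assumption~\ref{as:growth} also holds, then $|A_h^*(x,t)-a^*(x,\nabla v(x,t))|\le C(\calD_h(x,t)+\sqrt h)$ on $S$.
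In particular,
\[
\sup_{0\le t\le T}\|A_h^*(\cdot,t)-a^*(\cdot,\nabla v(\cdot,t))\|_{L^1(\Omega)}\le C\omega(\sqrt h).
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:grad} and~\ref{thm:control} contain the convergence statements of \cite[Proposition~3 and Theorem~2]{Inoue}.
They remove the restriction to $d=1$, the subsequence, and the strengthened CFL condition, and they weaken the $C^2$ hypothesis.
The rates are optimal in the following sense.

\begin{proposition}[Optimality]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\eta,\gamma$ be as in Theorem~\ref{thm:value}, and suppose that $d\ge2$, or $\gamma\in\{\eta,1+\eta\}$, or $\eta=1$.
There are fixed data satisfying its hypotheses, and $c>0$, for which the error in \eqref{eq:value} is at least $ch^\theta$ along a sequence of meshes with $h\to0$.
\item[(ii)] For the moduli $\omega(r)=Mr^\eta$ with $0<\eta\le1$, the exponent $\eta/2$ of $h$ in Theorem~\ref{thm:grad}(ii) cannot be increased.
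For $\eta=1$, the same is true of the $L^1$ bound in Theorem~\ref{thm:control}(ii).
\end{enumerate}
\end{proposition}

\begin{remark}
Several ingredients of the proofs are borrowed.
Mollifying a subsolution is Krylov's technique~\cite{Kry,BJ}.
Viewing the upwind error as the fluctuation of a chain around a trajectory follows Delarue and Lagouti\`ere~\cite{DL}.
Bounding a difference quotient by reusing an optimal random control at a neighboring node is in the spirit of~\cite{DS,Soga}.
Lemma~\ref{lem:costate} is a quantitative, random version of the classical fact that the costate is a supergradient of the value function~\cite[Chapter~7]{CS}.
Lacunary series are a traditional source of lower bounds~\cite{BTW}.
The main new steps are the random shift of the initial point in Lemma~\ref{lem:costate} and the use of the resulting moment bound in Lemma~\ref{lem:couple}.
\end{remark}

\section{Proofs of the Convergence Results}\label{sec:proofs}

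The three subsections treat the values, the difference quotients, and the controls, in that order.
Proposition~\ref{prop:sharp} is proved in Section~\ref{sec:sharp}.

\subsection{Convergence of the Value Function}

The first lemma builds a chain that follows a given measurable control.
It estimates the mean deviation separately from the mean square deviation.

\begin{lemma}[Tracking a trajectory]\label{lem:track}
Let Assumption~\ref{as:basic} hold.
Let $\beta\ge0$ be a function such that, for each $(y,a)$, some matrix $B$ with $|B|\le L_f$ satisfies $|f(y+w,a)-f(y,a)-Bw|\le\beta(|w|)$ for all $w$.
Fix a node $x$, indices $j\le k$, and a measurable control $a(\cdot)$ with trajectory $Y$ from $(x,t_j)$.
Put $\sigma=t_k-t_j$ and $\bar g_n(y)=\tau^{-1}\int_{t_n}^{t_{n+1}}g(y,a(s))\,\rmd s$.
Then there are random nodes $X_j,\dots,X_k$ such that
\begin{equation}\label{eq:track1}
V_j(x)\le\EE\Big[\sum_{n=j}^{k-1}\tau\bar g_n(X_n)+V_k(X_k)\Big],
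\end{equation}
and the deviations $W_n=X_n-Y(t_n)$ satisfy
\begin{equation}\label{eq:track2}
\EE|W_n|^2\le Ch\sigma,\qquad |\EE W_n|\le C\sigma\Big(h+\max_{j\le i\le k}\EE\beta(|W_i|)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Start at $X_j=x$ and give the $n$th step the law $\tau^{-1}\int_{t_n}^{t_{n+1}}\mu_{X_n,a(s)}\,\rmd s$.
The minimum in \eqref{eq:onestep} is at most the corresponding average over $s$, which proves \eqref{eq:track1}.
Define $\bar f_n$ in the same way as $\bar g_n$.
The variables $\bar\nu_n=X_{n+1}-X_n-\tau\bar f_n(X_n)$ satisfy \eqref{eq:noise}, and
\[
W_{n+1}=W_n+\tau\big[\bar f_n(X_n)-\bar f_n(Y(t_n))\big]+\bar\nu_n+O(\tau^2),
\]
with a deterministic remainder.
Since $\bar\nu_n$ is conditionally centered and $\tau\le Ch$,
\begin{align*}
\EE|W_{n+1}|^2&\le(1+C\tau)\EE|W_n|^2+Ch\tau,\\
|\EE W_{n+1}|&\le(1+L_f\tau)|\EE W_n|+\tau\EE\beta(|W_n|)+Ch\tau.
\end{align*}
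In the second line, the hypothesis on $\beta$ is applied at $(Y(t_n),a(s))$ for each $s$.
As $W_j=0$, the discrete Gronwall inequality gives \eqref{eq:track2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Set $\eps=h^{1/(1+\gamma-\eta)}$.
Then
\begin{equation}\label{eq:scales}
h\le\eps\le\sqrt h,\qquad \eps^{1+\eta}\le\eps^\gamma=h\eps^{\eta-1}=h^\theta,\qquad \theta\le\min\{\gamma,1\}.
\end{equation}
For $\phi$ bounded in $\Lambda^s$ we use the expansion
\begin{equation}\label{eq:taylor}
\phi(y+w)=\phi(y)+b\cdot w+O(|w|^s),
\end{equation}
where $b=0$ if $s\le1$ and $b=\nabla\phi(y)$ if $s>1$.
By \eqref{eq:scales}, moving the state by $O(\tau)$ changes $g$ by $O(h^\theta)$.

\emph{Step 1: Lower bound for $V$.}
Let $\chi_\eps$ be a standard even mollifier supported in the ball of radius $\eps$, and put $w_n=v(\cdot,t_n)*\chi_\eps$.
Then $|w_n-v(\cdot,t_n)|\le C\eps^{1+\eta}$ and $|D^2w_n|\le C\eps^{\eta-1}$.
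Fix $x$ and $a\in E$, and write $x'=x+\tau f(x,a)$ and $\delta(z)=f(x+z,a)-f(x,a)$.
For $|z|\le\eps$ we have $|\delta(z)|\le L_f\eps$.
Applying \eqref{eq:dpp} with the constant control $a$ gives
\begin{align*}
v(x+z,t_n)&\le\tau g(x+z,a)+v(x'+z+\tau\delta(z),t_{n+1})+C\tau h^\theta\\
&\le\tau g(x+z,a)+v(x'+z,t_{n+1})+\tau\nabla v(x',t_{n+1})\cdot\delta(z)+C\tau(\eps^{1+\eta}+h^\theta).
\end{align*}
Integrate against $\chi_\eps(z)$.
By \eqref{eq:taylor} and evenness, the averages of $\delta(z)$ and of $g(x+z,a)-g(x,a)$ are $O(\eps^\gamma)$.
Therefore $w_n(x)\le\tau g(x,a)+w_{n+1}(x')+C\tau h^\theta$.

The measure $\mu_{x,a}$ has mean $x'-x$ and variance at most $F_0h\tau$.
Taylor's formula and the identity $h\eps^{\eta-1}=h^\theta$ now give
\[
w_n(x)\le\tau g(x,a)+\int w_{n+1}(x+z)\,\mu_{x,a}(\rmd z)+C\tau h^\theta .
\]
Choosing $a$ optimal in \eqref{eq:onestep}, we find $\max(w_n-V_n)\le\max(w_{n+1}-V_{n+1})+C\tau h^\theta$, the maxima being taken over the nodes.
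Summation yields $v(x,t_j)\le V_j(x)+Ch^\theta$.

\emph{Step 2: Upper bound for $V$.}
We follow open-loop controls on time blocks short enough to keep the deviation of order $\eps$.
Put $\sigma_0=\tau\lceil\eps^2/(h\tau)\rceil$.
By \eqref{eq:scales} and $\tau\le Ch$,
\[
\eps^2/h\le\sigma_0\le C\eps^2/h\le C,\qquad \eps^{1+\eta}\le\sigma_0h^\theta .
\]
Apply Lemma~\ref{lem:track} with $\beta(r)=Cr^\gamma$ on a block with $t_k-t_j\le\sigma_0$.
It gives $\EE|W_n|^2\le C\eps^2$.
Hence $\EE|W_n|^s\le C\eps^s$ for $0<s\le2$, and $|\EE W_n|\le C\sigma_0h^\theta$.
By \eqref{eq:taylor},
\[
\tau\EE\bar g_n(X_n)\le\int_{t_n}^{t_{n+1}}g(Y(s),a(s))\,\rmd s+C\tau h^\theta,\qquad
\EE v(X_k,t_k)\le v(Y(t_k),t_k)+C\sigma_0h^\theta .
\]
Insert these bounds in \eqref{eq:track1}, take the infimum over $a(\cdot)$, and use \eqref{eq:dpp}.
The result is
\[
\max\big(V_j-v(\cdot,t_j)\big)\le\max\big(V_k-v(\cdot,t_k)\big)+C\sigma_0h^\theta .
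\]
At most $T/\sigma_0+1$ blocks cover $[t_j,T]$, and the error vanishes at $T$.
Thus $V_j(x)\le v(x,t_j)+Ch^\theta$.
\end{proof}

\subsection{Convergence of the One-Sided Difference Quotients}

Assumptions~\ref{as:basic} and~\ref{as:reg} are in force in this subsection.
We first bound $V-v$ from above.
This bound forces the random costate of the optimal chain to be close to any vector $p$ for which $K_h$ is small.
A coupling then transfers this information to the difference quotients.

Concavity gives $\omega(\lambda r)\le\max\{1,\lambda\}\omega(r)$.
We will use the consequences
\begin{equation}\label{eq:mod}
r\omega(r)\le\rho\omega(\rho)(1+r/\rho)^2,\qquad
|h\xi|\,\omega(|h\xi|)\le h\omega(h)|\xi|^2\quad(\xi\in\Z^d),
\end{equation}
together with $\tau\le Ch\le C\rho\omega(\rho)$.

\begin{lemma}[Regularity and one-sided error]\label{lem:reg}
The function $v$ is Lipschitz in $(x,t)$ with constant $C$, and $v(\cdot,t)$ is $C\omega$-semiconcave.
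At every node, $V_j(x)\le v(x,t_j)+C\rho\omega(\rho)$.
\end{lemma}

\begin{proof}
The regularity argument is classical~\cite[Chapter~7]{CS}; we recall it for a general modulus.
Fix a control, and let $Y$ and $Y^y$ be its trajectories from $(x,t)$ and $(x+y,t)$.
Let $\Psi$ be the fundamental matrix of the equation linearized along $Y$, with $\Psi(t)=I$.
Gronwall's inequality gives first $|Y^y-Y|\le C|y|$ and then $Y^y-Y=\Psi y+O(|y|\omega(|y|))$.
Apply \eqref{eq:sc} to the running and terminal costs along $Y$, using the supergradient of least norm.
This choice is Borel, because the sets of supergradients are convex and uniformly bounded and have closed graph.
It follows that $J(a;\cdot,t)$ is $C\omega$-semiconcave.
Now take a minimizing sequence of controls at $x$, and a subsequence along which the supergradients of $J(a;\cdot,t)$ at $x$ converge.
The limit is a supergradient of $v(\cdot,t)$ for the modulus $C\omega$.
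In particular $v$ is Lipschitz in $x$, and \eqref{eq:dpp} then gives the Lipschitz bound in $t$.

For the last claim, use Lemma~\ref{lem:track} with $k=N$ and $\beta(r)=r\omega(r)$.
By \eqref{eq:track2} and \eqref{eq:mod}, both $\EE\beta(|W_n|)$ and $|\EE W_n|$ are at most $C\rho\omega(\rho)$.
Hence $\EE\phi(X_n)\le\phi(Y(t_n))+C\rho\omega(\rho)$ for every $\omega$-semiconcave $\phi$.
Since $g$ is Lipschitz in $x$, \eqref{eq:track1} gives $V_j(x)\le J(a;x,t_j)+C\rho\omega(\rho)$.
Take the infimum over $a$.
\end{proof}

Fix a node $x$ and an index $j$, and let $(X_n,A_n)$ be the optimal chain from $(x,j)$.
For $n<N$ choose a supergradient $q_n$ of $g(\cdot,A_n)$ at $X_n$, and choose a supergradient $q_N$ of $v_T$ at $X_N$, each as a function of $(n,X_n)$.
Define
\[
\Psi_j=I,\qquad \Psi_{n+1}=\big(I+\tau D_xf(X_n,A_n)\big)\Psi_n,\qquad
Q_n=\sum_{i=j}^{n-1}\tau\Psi_i^\top q_i,\qquad P=Q_N+\Psi_N^\top q_N .
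\]
Since $\tau L_f\le1/2$, the quantities $\Psi_n$, $\Psi_n^{-1}$, $Q_n$, and $P$ are bounded by $C$.
Both $\Psi_{n+1}$ and $Q_{n+1}$ are $\calF_n$-measurable.
The vector $P$ is the costate at the initial time, and it depends on the entire path.
For any sequence $\zeta=(\zeta_n)_{n=j}^N$ in $\R^d$, summation by parts gives
\begin{equation}\label{eq:parts}
\calL(\zeta)\coloneqq\sum_{n=j}^{N-1}\tau q_n\cdot\Psi_n\zeta_n+q_N\cdot\Psi_N\zeta_N
=P\cdot\zeta_N-\sum_{n=j}^{N-1}Q_{n+1}\cdot(\zeta_{n+1}-\zeta_n).
\end{equation}
In the next two lemmas, $p\in\R^d$ is arbitrary and $K=K_h(x,t_j,p)$.

\begin{lemma}[Concentration of the costate]\label{lem:costate}
We have $\EE|P-p|^{3/2}\le CK^{3/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: The accumulated noise.}
Put
\[
Z_n=\sum_{i=j}^{n-1}\Psi_{i+1}^{-1}\nu_i,\qquad
\Theta=1+\frac1\rho\Big(|Z_N|+\max_{j\le n\le N}\Big|\sum_{i=j}^{n-1}\nu_i\Big|\Big).
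\]
Both sums are martingales.
By \eqref{eq:noise}, their increments are $O(h)$ and their total conditional variances are $O(h)$.
Burkholder's inequality \eqref{eq:burk} gives $\EE\Theta^4\le C$.

\emph{Step 2: A pathwise comparison.}
Fix one realization of the chain and any $z\in\R^d$, and write $s=|z|/\rho$ and $y=Z_N+z$.
Let $Y$ be the exact trajectory from $(x+y,t_j)$ under the control equal to $A_n$ on $[t_n,t_{n+1})$.
For the fixed realization this is an ordinary open-loop control, so the dependence of $y$ on the whole path is harmless.
The difference $W_n=Y(t_n)-X_n$ satisfies $W_j=y$ and
\[
W_{n+1}=W_n+\tau\big[f(X_n+W_n,A_n)-f(X_n,A_n)\big]-\nu_n+O(\tau^2).
\]
Summing and applying Gronwall's inequality gives $|W_n|\le C\rho(\Theta+s)$.
With $R=\rho\omega(\rho)(\Theta+s)^2$, it follows from \eqref{eq:mod} that $|W_n|\omega(|W_n|)+\tau\le CR$.
Linearizing $f$, we obtain
\[
\Psi_{n+1}^{-1}W_{n+1}=\Psi_n^{-1}W_n-(Z_{n+1}-Z_n)+O(\tau R),
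\]
and hence $W_n=\Psi_n\zeta_n+O(R)$ with $\zeta_n=y-Z_n$.
The choice of $y$ makes $\zeta_N=z$.

The cost of $Y$ is $\sum_n\tau g(X_n+W_n,A_n)+v_T(X_N+W_N)+O(\tau)$.
By \eqref{eq:sc} and \eqref{eq:parts},
\[
v(x+y,t_j)\le\Gamma+\calL(\zeta)+CR
=\Gamma+P\cdot z+\sum_{n=j}^{N-1}Q_{n+1}\cdot(Z_{n+1}-Z_n)+CR .
\]
On the other hand, \eqref{eq:K} gives
\[
v(x+y,t_j)\ge v(x,t_j)+p\cdot Z_N+p\cdot z-K\rho(\Theta+s)^3 .
\]
Define the random variable
\[
G=\Gamma-v(x,t_j)+\sum_{n=j}^{N-1}(Q_{n+1}-p)\cdot(Z_{n+1}-Z_n),
\]
which does not depend on $z$.
Subtract the two inequalities, take $z$ in the direction of $p-P$, and use $\omega(\rho)\le K$.
For a constant $C_1$, every realization, and every $s\ge0$, we get
\begin{equation}\label{eq:pathwise}
s|P-p|\le G/\rho+C_1K(\Theta^3+s^3).
\end{equation}

\emph{Step 3: Expectation.}
For each realization choose $s=(|P-p|/(2C_1K))^{1/2}$ in \eqref{eq:pathwise}.
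Then
\[
\frac{|P-p|^{3/2}}{2(2C_1K)^{1/2}}\le\frac G\rho+C_1K\Theta^3 .
\]
The sum in $G$ has mean zero because $Q_{n+1}$ is $\calF_n$-measurable.
By equality in \eqref{eq:rep} and Lemma~\ref{lem:reg}, $\EE G=V_j(x)-v(x,t_j)\le C\rho K$.
Taking expectations and using Step~1 completes the proof.
\end{proof}

\begin{lemma}[Neighboring nodes]\label{lem:couple}
For $e\in\{\pm e_1,\dots,\pm e_d\}$,
\[
\frac{V_j(x+he)-V_j(x)}h\le p\cdot e+CK .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The coupling.}
Construct jointly with $X$ a controlled chain $X'$ from $(x+he,j)$ that uses the controls $A_n=A_{n+1}^*(X_n)$ of $X$.
Given the joint past $\calF_n$, draw the two steps from a maximal coupling of $\mu_{X_n,A_n}$ and $\mu_{X_n',A_n}$ (Appendix~\ref{app}).
The law of $X$, and hence that of $P$, is unchanged.
Put $\xi_n=(X_n'-X_n)/h\in\Z^d$, so that $\xi_j=e$.
The total variation distance between the two step laws is at most
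\[
\alpha|f(X_n',A_n)-f(X_n,A_n)|_1\le C\tau|\xi_n| .
\]
Thus $\xi_{n+1}\ne\xi_n$ with conditional probability at most $C\tau|\xi_n|$, while always $|\xi_{n+1}-\xi_n|\le2$.
Consequently $\EE(1+|\xi_{n+1}|)^3\le(1+C\tau)\EE(1+|\xi_n|)^3$, and
\begin{equation}\label{eq:xi}
\max_n\EE|\xi_n|^3\le C .
\end{equation}

\emph{Step 2: The mean separation.}
The coupling preserves the conditional mean of each step, so \eqref{eq:mod} gives
\begin{align*}
\EE[\xi_{n+1}\mid\calF_n]&=\xi_n+\alpha\big[f(X_n+h\xi_n,A_n)-f(X_n,A_n)\big]\\
&=\big(I+\tau D_xf(X_n,A_n)\big)\xi_n+O(\tau\omega(h)|\xi_n|^2).
\end{align*}
For $\zeta_n=\Psi_n^{-1}\xi_n$, this and \eqref{eq:xi} imply
\begin{equation}\label{eq:drift}
\sum_{n=j}^{N-1}\EE\big|\EE[\zeta_{n+1}-\zeta_n\mid\calF_n]\big|\le C\omega(h),\qquad |\EE\zeta_N-e|\le C\omega(h).
\end{equation}

\emph{Step 3: The difference of the costs.}
Apply \eqref{eq:rep} to $X'$, and with equality to $X$.
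By \eqref{eq:sc}, \eqref{eq:mod}, and \eqref{eq:xi},
\[
\frac{V_j(x+he)-V_j(x)}h\le\EE\calL(\zeta)+C\omega(h).
\]
Since $Q_{n+1}$ is bounded and $\calF_n$-measurable, \eqref{eq:parts} and \eqref{eq:drift} yield
\[
\EE\calL(\zeta)\le\EE[P\cdot\zeta_N]+C\omega(h)\le p\cdot e+\EE[(P-p)\cdot\zeta_N]+C(1+|p|)\omega(h).
\]
H\"older's inequality with exponents $3/2$ and $3$, Lemma~\ref{lem:costate}, and \eqref{eq:xi} bound the middle term by $CK$.
Moreover $|p|\le\EE|P|+\EE|P-p|\le C+CK$ and $\omega(h)\le\min\{K,\omega(1)\}$, so the remaining error terms are at most $CK$ as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Let $j=\lfloor t/\tau\rfloor$, and let $x'$ be $x_h$ or a neighbor of $x_h$.
Since $v$ is Lipschitz, replacing $(x,t)$ by $(x',t_j)$ changes the numerator in \eqref{eq:K} by at most $Ch$.
Hence
\[
K_h(x',t_j,p)\le K_h(x,t,p)+C\rho\le CK_h(x,t,p).
\]
Each component of $D^\pm V_h(x,t)$ is the difference quotient along an edge of the grid incident to $x_h$.
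Lemma~\ref{lem:couple}, applied from each of the two ends of that edge, gives the upper and the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
The Lipschitz bound gives $K_h(x,t,0)\le C$, so $|D^\pm V_h|\le C$.
Fix $t$ and write $u=v(\cdot,t)$.
At a point $x$ of differentiability put
\[
w(y)=u(x+y)-u(x)-\nabla u(x)\cdot y,\qquad K(x)=K_h(x,t,\nabla u(x)).
\]
By Proposition~\ref{prop:point}, it suffices to estimate $K(x)$.

(i) We have $|w(y)|\le C|y|$ for all $y$, and $w(y)=o(|y|)$ as $y\to0$.
Splitting the supremum in \eqref{eq:K} at $|y|=\sqrt\rho$ gives
\[
K(x)\le\omega(\rho)+\sup_{0<|y|\le\sqrt\rho}\frac{|w(y)|}{|y|}+C\rho\longrightarrow0 .
\]

(ii) Let $\delta_{l,r}(x)=u(x+re_l)+u(x-re_l)-2u(x)$.
By Lemma~\ref{lem:reg}, $\delta_{l,r}\le Cr\omega(r)$.
Its integral over $\Omega$ vanishes, so
\begin{equation}\label{eq:delta}
\|\delta_{l,r}\|_{L^1(\Omega)}\le Cr\omega(r).
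\end{equation}
Let $|y|_1\le r$.
The only possible supergradient of $u$ at $x$ is $\nabla u(x)$, so $w(y)\le Cr\omega(r)$.
It follows that $w(\pm re_l)=\delta_{l,r}(x)-w(\mp re_l)\ge\delta_{l,r}(x)-Cr\omega(r)$.
Write $y=\sum_i\lambda_iy_i$ as a convex combination of the points $y_i\in\{\pm re_1,\dots,\pm re_d\}$.
Averaging the supergradient inequality for $u$ at $x+y$ over the increments $y_i-y$ gives $\sum_i\lambda_iw(y_i)\le w(y)+Cr\omega(r)$.
Therefore
\[
\sup_{|y|_1\le r}|w(y)|\le\sum_{l=1}^d|\delta_{l,r}(x)|+Cr\omega(r).
\]
Set $r_i=2^i\rho$.
If $i\ge0$ is the least index with $|y|_1\le r_i$, then $1+|y|/\rho\ge2^i/C$.
Hence
\[
K(x)\le\omega(\rho)+\frac C\rho\sum_{i\ge0}8^{-i}\Big(\sum_{l=1}^d|\delta_{l,r_i}(x)|+r_i\omega(r_i)\Big).
\]
By \eqref{eq:delta} and $r_i\omega(r_i)\le4^i\rho\omega(\rho)$, the integral of the right-hand side is at most $C\omega(\rho)$.

(iii) The hypothesis gives $K(x)\le(M+M')\rho^\eta$.
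If $\eta=1$, then $u-C|\cdot|^2$ is concave by Lemma~\ref{lem:reg}.
Alexandrov's theorem gives $w(y)=O(|y|^2)$ as $y\to0$ for almost every $x$, with a constant depending on $x$.
The bound $|w(y)|\le C|y|$ covers the remaining $y$.
\end{proof}

\subsection{Convergence of the Feedback Control}

The qualitative part follows from stability of minimizers, as in \cite[Section~4.3]{Inoue}.

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Fix $(x,t)\in S$, and let $p=\nabla v(x,t)$ and $\Phi(a)=f(x,a)\cdot p+g(x,a)$.
The control $A=A_h^*(x,t)$ minimizes the discrete objective at the node $x_h$.
The functions $f^\pm$ and $g$ are Lipschitz in space, and $D^\pm V_h$ are bounded.
Hence this objective equals $\Phi(a)+R_h(a)+O(h)$, uniformly in $a$, where
\[
R_h(a)=f^+(x,a)\cdot(D^+V_h(x,t)-p)+f^-(x,a)\cdot(D^-V_h(x,t)-p).
\]
If $a^*$ minimizes $\Phi$, comparison of the discrete objective at $A$ and at $a^*$ gives
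\begin{equation}\label{eq:defect}
0\le\Phi(A)-\Phi(a^*)\le|f(x,A)-f(x,a^*)|\,\calD_h(x,t)+Ch .
\end{equation}
The right-hand side tends to zero by Theorem~\ref{thm:grad}(i).
Continuity of $\Phi$ and compactness of $E$ prove (i).

Under Assumption~\ref{as:growth}, \eqref{eq:defect} implies $c_0|A-a^*|^2\le C|A-a^*|\calD_h(x,t)+Ch$.
Thus $|A-a^*|\le C(\calD_h(x,t)+\sqrt h)$.
Theorem~\ref{thm:grad}(ii) and $\sqrt h\le\omega(\sqrt h)$ give the $L^1$ bound.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Optimality of the Rates}\label{sec:sharp}

Examples~\ref{ex:low}--\ref{ex:mid} prove Proposition~\ref{prop:sharp}(i), and Examples~\ref{ex:high} and~\ref{ex:control} prove part~(ii).
Each extends to higher dimensions by adding coordinates with zero velocity on which the data do not depend.
For $0<\eta<1$ and $k\ge1$ put
\[
\eps_k=2^{-k^2},\qquad u_k(y)=\eps_k^{1+\eta}\sin(\pi y/\eps_k),\qquad u=\sum_{k\ge1}u_k .
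\]
Then $u\in\Lambda^{1+\eta}$, since $|u'(y+r)-u'(y)|\le C\sum_k\eps_k^\eta\min\{1,|r|/\eps_k\}\le C|r|^\eta$.
For every $s>0$, as $n\to\infty$,
\begin{equation}\label{eq:lac}
\sum_{k<n}\eps_k^{-s}=o(\eps_n^{-s}),\qquad\sum_{k>n}\eps_k^s=o(\eps_n^s).
\end{equation}

\begin{example}[$\gamma=\eta<1$]\label{ex:low}
Let $d=1$, $f=1$, $g=-u'$, and $v_T=u$, so that $v(\cdot,t)=u$.
Take $h=2\eps_n$.
The grid average of $\cos(\pi x/\eps_k)$ over one period of $\Omega$ is $0$ for $k<n$ and $1$ for $k\ge n$, and that of $D^+V_j$ is $0$.
By \eqref{eq:scheme}, the grid average of $V_0-u$ is $-\pi T\sum_{k\ge n}\eps_k^\eta$.
The error is therefore at least $\pi T(h/2)^\eta$.
\end{example}

\begin{example}[$\gamma=1+\eta$]\label{ex:high}
Let $d=1$, $f=1$, $g=0$, $T=2$, and $\alpha=1/2$, so that $v(\cdot,0)=v_T$.
The scheme performs $4/h$ averaging steps $U\mapsto(U+U(\cdot+h))/2$.
Together they multiply $\sin(\pi x/\eps)$, for $1/\eps\in\Z$, by $\cos^{4/h}(\pi h/(2\eps))$.

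Take $v_T=u$ and $h=\eps_n^2$.
Then $V_0=\sum_k\lambda_ku_k$, where $0\le\lambda_k\le1$, $1-\lambda_k\le Ch\eps_k^{-2}$, and $\lambda_n\to\lambda_*=e^{-\pi^2/2}$.
The piecewise constant difference quotients of $u_k$ are $O(\eps_k^\eta)$ and differ from $u_k'$ by $O(h\eps_k^{\eta-1})$.
By \eqref{eq:lac},
\[
V_0-u=-(1-\lambda_*)u_n+o(\eps_n^{1+\eta}),\qquad
D^\pm V_h(\cdot,0)-u'=-(1-\lambda_*)u_n'+o(\eps_n^\eta),
\]
uniformly on the grid and on $\Omega$, respectively.
Thus the value error at the node $\eps_n/2$ is at least $ch^{(1+\eta)/2}$, and $\|\calD_h(\cdot,0)\|_{L^1}\ge ch^{\eta/2}$.

For $\eta=1$ and any $\gamma\in[1,2]$, take $v_T=\sin\pi x$ instead.
The value error is at least $ch$, because $1-\cos^{4/h}(\pi h/2)\sim\pi^2h/2$.
\end{example}

\begin{example}[$\eta<\gamma<1+\eta$, $\eta<1$]\label{ex:mid}
In this example the control profits from the numerical diffusion transverse to the motion.
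Let $d=2$, $\kappa_n=\eps_n^{\gamma-\eta}$, and $E=\{0\}\cup\{\pm\kappa_n:n\ge1\}$.
With $y=x_1-x_2$, set $f(x,a)=(1+a,1-a)$, $v_T(x)=u(y)$, $g(x,0)=0$, and
\[
g(x,a)=-2a\sum_{k\le n}u_k'(y)+2\pi|a|\sum_{k>n}\eps_k^\eta\qquad\text{for }a=\pm\kappa_n .
\]
The cost $g$ is continuous because $|g|\le C|a|$.
Its $\Lambda^\gamma$ norm is at most $C+C\kappa_n\sum_{k\le n}\kappa_k^{-1}\le C$.
Also $f\cdot\nabla v_T+g=2au'(y)+g\ge0$, with equality for $a=0$.
Integration along trajectories shows that $v(x,t)=u(y)$.

Take $h=2/\lceil2/(\kappa_n\eps_n)\rceil$ and any admissible $\tau$.
Then $h/\eps_n\to0$ and $h^\theta\sim h\eps_n^{\eta-1}\sim\eps_n^\gamma$.
For a function $\phi$ of $y$, the expression in braces in \eqref{eq:scheme} is
\begin{equation}\label{eq:obj}
\frac{\phi(y+h)-2\phi(y)+\phi(y-h)}h+a\,\frac{\phi(y+h)-\phi(y-h)}h+g(x,a).
\end{equation}
Choose $\phi=\sum_{k<n}u_k+\psi$ with $\psi(y)=-\frac1{20}\eps_n^{1+\eta}\cos(2\pi y/\eps_n)$.
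Put $b=\cos(\pi y/\eps_n)$, and take $a=\kappa_n$ if $b\ge0$ and $a=-\kappa_n$ otherwise.
By Taylor's formula, \eqref{eq:obj} equals $h\psi''+2a\psi'-2au_n'$ up to an error
\[
O\Big(h\sum_{k<n}\eps_k^{\eta-1}+\kappa_n\sum_{k>n}\eps_k^\eta+h^2\eps_n^{\eta-2}\Big)=o(\eps_n^\gamma).
\]
We have $\psi''=\frac{\pi^2}5\eps_n^{\eta-1}(2b^2-1)$, $|\psi'|\le\frac\pi5\eps_n^\eta|b|$, and $u_n'=\pi\eps_n^\eta b$.
Hence \eqref{eq:obj} is at most
\[
\eps_n^\gamma\Big[\frac{\pi^2}5(2b^2-1)-\frac{8\pi}5|b|+o(1)\Big]\le-\eps_n^\gamma
\]
for all $y$ when $n$ is large.
Monotonicity of \eqref{eq:onestep} gives $V_0\le\phi+\|u-\phi\|_\infty-T\eps_n^\gamma$.
Since $\|u-\phi\|_\infty=O(\eps_n^{1+\eta})=o(\eps_n^\gamma)$, we obtain $v(\cdot,0)-V_0\ge ch^\theta$ at every node.
\end{example}

\begin{example}[Controls, linear modulus]\label{ex:control}
Let $d=1$, $E=[-1,1]$, $f=1+a$, $g=a^2/2$, $T=2$, $\alpha=1/2$, and $h=4^{-n}$.
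Take $v_T=\delta h\sin(\pi x/\rho)$ with $\delta=1/100$.
These data vary with $h$, but they satisfy Assumptions~\ref{as:basic}--\ref{as:growth} with fixed constants and $\omega(r)=r$.

By translation invariance and monotonicity, $v(\cdot,t)$ and $V_j$ keep the Lipschitz constant $\ell=\pi\delta\rho<1$.
Thus $A_h^*=-D^+V_h$ and $a^*(x,\partial_xv)=-\partial_xv$.
Each step of the scheme is the averaging step of Example~\ref{ex:high} minus $\tau(D^+V_j)^2/2$.
Together with the inequality $a^2/2-\ell|a|\ge-\ell^2/2$, this gives
\[
-\ell^2\le V_0-\lambda v_T\le0,\qquad-\ell^2\le v(\cdot,0)-v_T\le0,\qquad\lambda=\cos^{4/h}(\pi\rho/2)\to e^{-\pi^2/2}.
\]
Note that $\ell^2\le\delta h/10$.
For large $n$, the error $V_0-v(\cdot,0)$ therefore alternates in sign, with modulus at least $\delta h/2$, at the $2/\rho$ extremal points of $v_T$, all of which are nodes.
If $x<x'$ are consecutive extremal points, the integral of $D^+V_h(\cdot,0)-\partial_xv(\cdot,0)$ over $[x-h/2,x'-h/2]$ has modulus at least $\delta h-\ell h$.
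Summing shows that, for large $n$, the $L^1$ errors of $D^+V_h$ and of $A_h^*$ at $t=0$ are both at least $\delta\sqrt h$.
\end{example}

\subsection{Two-Dimensional Counterexamples}

The proof in~\cite{Inoue} rests on a mesh-independent upper bound for the second difference quotients of $V$.
The first example shows that no such bound holds under Assumption~\ref{as:reg} when $d=2$.
The second shows that Lipschitz continuity cannot replace semiconcavity in Theorem~\ref{thm:grad}.

\begin{example}[Loss of discrete semiconcavity]
Let $f=(b(x_2),0)$, where $b$ is smooth and $2$-periodic, $|b|\le1$, and $b(s)=s$ near $0$.
Let $g=0$, $T=1$, $\alpha=1/2$, and $v_T=-\frac2\pi|\sin(\pi(x_1-x_2)/2)|$.
The terminal cost is a minimum of two smooth functions, so Assumption~\ref{as:reg} holds with a linear modulus.
For $i=0,1,2$ and small $h$, the chain from $(0,ih)$ makes a binomial number of jumps, with parameters $N$ and $i/N$.
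This number has bounded variance and converges in law to a Poisson variable $\Pi_i$ of mean $i$.
Hence $V_0(0,ih)/h\to-\EE|\Pi_i-i|$, which equals $0$, $-2/e$, and $-8/e^2$, respectively.
Therefore
\[
\frac{V_0(0,2h)-2V_0(0,h)+V_0(0,0)}{h^2}\sim\frac{4(e-2)}{e^2h}\longrightarrow+\infty .
\]
\end{example}

\begin{example}[Lipschitz terminal cost]
Let $E=[-1,1]$, $f=(a,0)$, $g=0$, $T=2$, $\alpha=1$, and $v_T=\operatorname{dist}(2x_1-x_2,2\Z)$, with $N_x$ even.
Each step of the scheme takes the minimum over three horizontally adjacent nodes.
For $t_j\le1$ this gives $V_j(x)=\operatorname{dist}(x_2,2h\Z)$, whereas $v(\cdot,t)=0$ for $t\le1$.
The second components of $D^\pm V_h$ have modulus one throughout $\Omega\times[0,1]$, although $\nabla v=0$ there.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For value functions that are $C^{1,\eta}$ in space and data of H\"older order $\gamma\in[\eta,1+\eta]$, the upwind scheme has order $\gamma/(1+\gamma-\eta)$.
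For $C^1$ dynamics and semiconcave costs with modulus $\omega$, its difference quotients converge at every point of spatial differentiability, with $L^1$ error $O(\omega(\sqrt h))$, in any dimension.
The controls converge at such points when the minimizer is unique, and have the same rate under Assumption~\ref{as:growth}.
Two optimality questions are not settled here: the value exponent for $d=1$, $\eta<1$, and $\eta<\gamma<1+\eta$, and the control rate for nonlinear moduli.

\appendix
\section{Standard Results Used in the Analysis}\label{app}

\emph{Burkholder's inequality}~\cite[Theorem~21.1]{Bur}.
If $(M_n)_{n=j}^N$ is an $\R^d$-valued martingale with $M_j=0$ and increments $\Delta_n=M_{n+1}-M_n$, then
\begin{equation}\label{eq:burk}
\EE\max_n|M_n|^4\le C_d\,\EE\Big[\Big(\sum_n\EE[|\Delta_n|^2\mid\calF_n]\Big)^2+\max_n|\Delta_n|^4\Big].
\end{equation}
The vector statement follows from the scalar one by taking components.

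\emph{Maximal coupling}~\cite[Chapter~I]{Lin}.
Two probability measures $\mu,\mu'$ on a finite set are the laws of a pair of random variables that differ with probability $\frac12\sum_z|\mu(z)-\mu'(z)|$, the total variation distance.

\emph{Rademacher's and Alexandrov's theorems} (see \cite[Section~2.3]{CS}).
A Lipschitz function on $\R^d$ is differentiable almost everywhere.
A finite concave function on $\R^d$ has a second-order Taylor expansion at almost every point.

\end{document}
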